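# Learning Low-Rank Distributions from Compressed Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k\times k$ distribution of rank $r$ has about $kr$ parameters. Jain and Orlitsky showed that roughly $kr/\epsilon^2$ samples suffice to learn it to $L_1$ distance $\epsilon$, as if it were a distribution over $kr$ symbols. A sample over $kr$ symbols occupies $\log_2(kr)$ bits, whereas their algorithm reads $2\log_2k$ bits per sample.

We show that these extra bits cannot be saved, and determine the price of dropping them. If each sample is described in $b$ bits and $\epsilon\le c/\sqrt{\log k}$, then even with arbitrary interaction the sample complexity is
$$\frac{kr}{\epsilon^2}\Big/\Big(\frac{2^b}{k^2}+\frac{\log(1+2^b/k)}{r}\Big).$$
This is exact up to constants when $r$ and $2^b/k$ exceed a fixed power of $\log k$, and up to polylogarithmic factors otherwise. The complexity therefore has a plateau, from about $\log_2k$ to $\log_2(k^2/r)$ bits, on which it is quadratic in the rank.

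The matching protocol uses a random paving of the matrix to find its singular spaces without the logarithmic overhead of subspace iteration.

## 1 Introduction

### 1.1 Motivation

Samples are often held by separate users, each of whom can send only a short message. For the best-understood classes of discrete distributions, the cost of this restriction is governed by the number of parameters.

**Unstructured distributions.** Learning a distribution over $m$ symbols from $b$ bits per sample takes $\Theta\big(\frac m{\epsilon^2}\max\{1,m/2^b\}\big)$ samples [HOW18, ACT20, ACL+22].

**Sparse distributions.** If the $m$ symbols form an unknown subset of a larger alphabet, the same formula holds up to a logarithmic factor [AKLS21]. About $\log_2m$ bits per sample are then almost as good as the sample itself.

**Low-rank distributions.** Word–document and customer–product pairs are commonly modeled by a $k\times k$ probability matrix of rank $r$. The Curated SVD of Jain and Orlitsky [JO20] learns every such matrix from $O(\frac{kr}{\epsilon^2}\log^2\frac r\epsilon)$ uncompressed samples, again in line with the parameter count.

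The number of samples in [JO20] can be improved only by logarithmic factors. The first two examples suggest that their length could be nearly halved, to $\log_2(kr)$ bits, at little cost. We show that for $r\le\sqrt k$ this costs a factor of almost $r$.

### 1.2 Formulation

Let $P$ be an unknown distribution over $[k]\times[k]$ whose matrix has rank at most $r$. Each of $n$ users holds one independent sample from $P$.

In a *$b$-bit protocol*, users take turns writing bits on a public board, using public and private randomness. The board and the public randomness determine who writes next, and no user writes more than $b$ bits in total. The protocol is *sequential* if each user writes once. It is *non-interactive* if, in addition, no message depends on earlier ones.

A protocol *learns* a class if, for every $P$ in the class, the board and public randomness yield $\widehat P$ with $\|\widehat P-P\|_1\le\epsilon$ with probability at least $2/3$.

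Throughout, $k$ exceeds an absolute constant, $2\le r\le k$, and $B:=2^b\in[2,k^2]$. Define
$$\mu:=\frac{B}{k^2}+\frac{\log(1+B/k)}{r}.$$

### 1.3 Background, main results and techniques

Two bounds follow from earlier work. A distribution supported on $r$ rows has rank at most $r$, so $\Omega(\frac{kr}{\epsilon^2}\max\{1,kr/B\})$ users are needed. Conversely, $O(k^2/B)$ users can reproduce one full sample [ACT20], so by [JO20] about $k^3r/(B\epsilon^2)$ users suffice. Both bounds can be off by a polynomial factor.

**Theorem 1.** *There is a constant $c>0$ such that, for $\epsilon\le c/\sqrt{\log(ek/r)}$, every $b$-bit protocol that learns rank-$r$ distributions has*
$$n\ge \frac{c\,kr}{\mu\epsilon^2}.$$
*This holds even if the row space of $P$ is known. For $\epsilon\le c/\sqrt r$, it holds even for mixtures of $r$ product distributions. With the row space unknown, non-interactive protocols need $n\ge ck^3r/(B\epsilon^2)$.*

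**Theorem 2.** *There is a constant $C_0$ such that the following holds for all $\epsilon\le1$. If $r\ge\log^{C_0}k$ and $B\ge k\log^{C_0}k$, a sequential $b$-bit protocol learns rank-$r$ distributions with*
$$n=O\Big(\frac{kr}{\mu\epsilon^2}\Big).$$
*For all other $r$ and $B$, the bound holds with an extra factor $\log^{O(1)}k$.*

For $r\ge\log^{C_0}k$ and $\epsilon$ as in Theorem 1, there are three regimes.

| Number of messages | Sample complexity |
|---|---|
| $B\le k$ | $k^2r^2/(B\epsilon^2)$, up to $\log^{O(1)}k$ |
| $k\log^{C_0}k\le B\le k^2/r$ | $\Theta\big(kr^2/(\epsilon^2\log(B/k))\big)$ |
| $B\ge (k^2\log k)/r$ | $\Theta\big(k^3r/(B\epsilon^2)\big)$ |

For example, let $r=k^{1/3}$ and $B=k^{3/2}$. In units of $1/\epsilon^2$, the earlier bounds are $k^{4/3}$ and about $k^{11/6}$. The truth is $\Theta(k^{5/3}/\log k)$.

The lower bound gives each column a random feature vector of dimension about $r$. Once $\log_2k$ bits have named the row, each further bit conveys only about one feature. This continues until the message is almost long enough to name the column.

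For the upper bound we multiply the matrix by $O(r)$ random vectors, called *probes*. The noise in a product grows with the probe's length, so we first shorten each probe by projecting it onto the unknown row space. Done directly, this exceeds the lower bound by a polylogarithmic factor.

We therefore cut the matrix into $g\times g$ random blocks. Shortening a probe within one block takes $g$ times more users. However, every sample falls in just one block, so the same users serve all $g^2$ blocks at once. The net saving of $g$ absorbs the overhead.

### 1.4 Implications and related work

Each of the first $\log_2(r/\log k)$ bits dropped from a sample doubles the sample complexity, up to an overall constant. If $r\ge k^\alpha$ and $b\le(2-\gamma)\log_2k$, the loss is at least of order $k^{\min\{\alpha,\gamma\}}/\log k$. Thus the near-linear dependence on rank in [JO20] requires essentially uncompressed samples.

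Uncompressed learning of low-rank distributions was also studied in [HKKV18, CKT24, TCK+26]. That interaction can help in structured estimation was shown for sparse means in [ACST22].

Our lower bound follows the Fisher-information method of [BHO20] and the related geometric bounds of [HOW18]. In those works, information grows exponentially in $b$ for discrete distributions and linearly for Gaussian means. Here a single class exhibits exponential, then linear, then exponential growth. The new ingredients are the example and Lemma 4, which handles messages that mix rows.

The protocol draws on randomized range finding [HMT11], noisy power iteration [HP14], projection by polynomial filters [FMMS16], symbol splitting [DK16], and random paving [Tro08]. Logarithmic overhead is known to be necessary for the number of matrix–vector queries in PCA [SER18], and nearly so for the number of rounds in adaptive matrix sensing [KW23]. On the plateau, by contrast, not knowing the row space costs only a constant factor in samples.

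We do not determine the complexity for constant $\epsilon$ with $r\ll k$, or the exact logarithmic factors outside the main range of Theorem 2. The exponent $C_0$ is large and has not been optimized.

### 1.5 Arrangement of the paper

Section 2 sets up notation and the basic measurement. Section 3 presents the hard example, and Section 4 the protocol. Proofs appear in the appendices.

## 2 Preliminaries

### 2.1 Notation

Let $L=\log k$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $|x|$ for the Euclidean norm, and $\|A\|$, $\|A\|_F$, $\|A\|_1$ for the spectral, Frobenius and entrywise $L_1$ norms. Row $i$ of $A$ is $A_i$. A nonnegative matrix is *substochastic* if all its row and column sums are at most 1.

When rows and columns are partitioned into groups, $A_{\alpha\beta}$ is the block with row group $\alpha$ and column group $\beta$. A star in place of a group means all rows or all columns.

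*Splitting* row $i$ into $t$ copies replaces it by $t$ rows equal to $A_i/t$. Users implement this by choosing a random copy. Columns are split in the same way. Splitting does not increase rank, spectral norm, or the sums and Euclidean norms of rows and columns. Merging the copies back does not increase $L_1$ error.

### 2.2 Noisy products

With $O(kL)$ users who report their row, Chernoff's bound gives empirical marginals satisfying $\sum_jP_{ij}\le2\hat\pi_i+1/k$ for all $i$, with high probability. Split row $i$ into $\lceil2k\hat\pi_i\rceil+1$ copies, and treat the columns likewise. For the upper bound we may thus assume that
$$P\text{ has }O(k)\text{ rows and columns, and }kP\text{ is substochastic.}\tag{1}$$
In particular, $\|kP\|\le1$.

**Lemma 3.** *Partition the rows arbitrarily and the columns into $g$ groups. Give each block a public matrix $X$ with $d$ columns, and let $1\le\ell\le d$. Then $n$ users, each sending one of $O(kgL2^\ell)$ messages, provide an estimate $P_{\alpha\beta}X+N$ for all blocks simultaneously, where*
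$$\mathbb E\,NN^\top\preceq\frac{15d}{n\ell}\operatorname{diag}(P_{\alpha\beta}Jw).$$
*Here $w_j=|X_j|^2$, and $J$ is a doubly stochastic matrix that does not depend on $X$. In particular,*
$$\mathbb E\|kN\|_F^2\le\frac{15kd}{n\ell}\|X\|_F^2.\tag{2}$$
*The same holds for $P^\top$.*

An *$\eta$-oracle* for a matrix $M$ maps a vector $x$ to $Mx+z$, where, conditionally on the past,
$$\mathbb E\,zz^\top\preceq\eta^2\operatorname{diag}\big(Q\,(x_j^2)_j\big)$$
for a fixed substochastic $Q$. It offers the same access to $M^\top$.

Let $\widehat P$ be public and put $R=k(P-\widehat P)$. Suppose that every block $kP_{\alpha\beta}$ has row and column sums at most $\theta$. Lemma 3 with $d=\ell=1$ then implements one $\eta$-oracle call for all the matrices $R_{\alpha\beta}/\sigma$ at once, using
$$\lceil15\theta k/(\sigma\eta)^2\rceil\text{ users.}\tag{3}$$

## 3 Information in a compressed sample

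Let $s=\min\{\lfloor r/2\rfloor,\lfloor c_0k\rfloor\}$ for a small constant $c_0$, so that $s=\Theta(r)$. Draw $\lfloor k/2\rfloor$ independent uniform vectors from $\{\pm1\}^s$. Let the rows $v_1,\dots,v_k$ of $V$ be these vectors, their negatives, and a zero vector if $k$ is odd.

For $U\in\mathbb R^{k\times s}$ with rows $u_i$, define
$$P_U(i,j)=\frac1{k^2}\Big(1+\frac\delta{\sqrt s}\langle u_i,v_j\rangle\Big).$$
The entries sum to 1 and the rank is at most $s+1\le r$.

A deterministic message partitions $[k]^2$ into at most $B$ cells. For such a partition $\mathcal C$, put
$$\mathcal I(\mathcal C)=\sum_{\Gamma\in\mathcal C}\frac1{|\Gamma|}\sum_{i}\Big|\sum_{j:(i,j)\in\Gamma}v_j\Big|^2.$$
Up to scaling, this is the trace of the Fisher information that the message carries about $U$. The next lemma bounds it for all partitions at once, so adaptivity cannot help.

**Lemma 4.** *With probability at least $3/4$, both of the following hold.*

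1. *$\|Vx\|_1\ge k|x|/5$ for all $x\in\mathbb R^s$.*
2. *Every partition into at most $B$ cells has $\mathcal I(\mathcal C)\le C\big(sB+k^2\log(1+B/k)\big)$.*

Appendix B proves the lemma and deduces Theorem 1.

## 4 Recovery protocol

A Gaussian probe has squared length equal to its dimension. The next lemma reduces this to the order of the rank, while nearly preserving the probe's image. It needs no spectral gap or incoherence.

**Lemma 5.** *Let $M$ have $O(k)$ rows and columns, rank at most $\rho$, and $\|M\|\le1$. Let $0<\xi\le1/2$. There is a matrix $F$ with*
$$0\preceq F\preceq I,\qquad \operatorname{rank}F\le\rho,\qquad\|M(I-F)\|\le\xi,$$
*for which the following holds. Given $x_0\sim\mathcal N(0,I)$, one can use $(L/\xi)^{O(1)}$ calls to an $\eta$-oracle, with $1/\eta=(L/\xi)^{O(1)}$, to compute $x=Fx_0+e$ such that*
$$\|\mathbb E\,ee^\top\|\le\xi^2,\qquad\mathbb E|e|^2\le\xi^2\rho.$$
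*In particular, $\mathbb E|x|^2\le4\rho$.*

Applied to the whole matrix, it gives an estimate that is accurate up to polylogarithmic factors.

**Lemma 6.** *There is a constant $c_1\ge1$ such that, for every $\Lambda\le1$, $krL^{c_1}/\Lambda^2$ users with $O(kL)$ messages yield, with probability at least $0.99$, a matrix $\widehat P$ of rank at most $r$ with $\|k(P-\widehat P)\|\le\Lambda$.*

### 4.1 Description of the Paved Sketch

The protocol is used when
$$L^{C_0}\le r\le kL^{2-C_0}\quad\text{and}\quad B\ge kL^{C_0}.\tag{4}$$
Its parameters are
$$\lambda=\frac{c\epsilon}{\sqrt r},\qquad\Lambda=\lambda L^{c_1+1},\qquad \ell=\Big\lfloor\frac12\log_2\frac Bk\Big\rfloor,\qquad n_0=\frac{kr}{\lambda^2\ell},$$
together with a number of groups $g=L^{O(1)}$ and a large constant $C_1$. The exponent $C_0$ is chosen last, and ensures that $\Lambda\le1$.

1. **Coarse estimate.** Apply Lemma 6 and put $R=k(P-\widehat P)$. Then $\operatorname{rank}R\le2r$ and $\|R\|\le\Lambda$.
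2. **Paving.** Split the heavy rows and columns. Assign each row and each column to one of $g$ groups, independently and uniformly.
3. **Shortening.** In each block, draw $a=\lceil C_1r/g^2\rceil$ Gaussian probes and shorten them by Lemma 5. Pad the results with zeros to form the $m=ag^2$ columns of a matrix $X$.
4. **Column space.** Estimate $RX$ by Lemma 3 with $n_0$ users. Let $H$ be an orthonormal basis of the estimate's column space.
5. **Reconstruction.** Estimate $R^\top H$ by Lemma 3 with $n_0$ users, obtaining $Y'$. Output $\widehat P+HY'^\top/k$, with all copies merged back.

The paving makes each block a scaled copy of the whole matrix, in the following sense.

**Lemma 7.** *Fix $g=L^{O(1)}$ and let $C_0$ be large enough. Step 2 can be carried out with $O(n_0)$ users, preserving (1), so that the following holds with probability at least $0.99$. Every block $kP_{\alpha\beta}$ has row and column sums at most $2/g$, and*
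$$\|gR_{\alpha*}^\top R_{\alpha*}-R^\top R\|\le\frac{\lambda^2}g,\qquad\|gR_{*\beta}R_{*\beta}^\top-RR^\top\|\le\frac{\lambda^2}g.\tag{5}$$

**Theorem 8.** *Under (4), the Paved Sketch is a sequential $b$-bit protocol with $O(n_0)$ users. Its $L_1$ error is at most $\epsilon$ with probability at least $0.8$.*

The protocol uses only matrix products, medians and singular value decompositions. Appendix C analyzes it, and Appendix D derives Theorem 2.

## A Standard results

**Simulation [ACT20].** Suppose users hold independent samples of an unknown distribution over $K\ge B$ symbols. A non-interactive $b$-bit protocol produces one exact sample of it from $O(K/B)$ users in expectation.

**Information and Fisher information.** Let $U$ be a standard Gaussian conditioned on a convex set. Its law satisfies the log-Sobolev inequality $\operatorname{Ent}(f)\le\frac12\mathbb E[|\nabla f|^2/f]$. Applying this to $f=p(y\mid\cdot)$ and summing over $y$ gives, as in [ALPC19],
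$$I(U;Y)\le\tfrac12\,\mathbb E\,|\nabla_U\log p(Y\mid U)|^2.\tag{6}$$

**Matrix Bernstein [Tro12].** Let $A_t$ be independent centered matrices with $O(k)$ rows and columns and norm at most $h$. Suppose that $\|\sum\mathbb EA_tA_t^\top\|$ and $\|\sum\mathbb EA_t^\top A_t\|$ are at most $v$. Then with probability at least $1-\tau$,
$$\Big\|\sum A_t\Big\|\le C\big(\sqrt{v\log(k/\tau)}+h\log(k/\tau)\big).$$

**Minimum-distance estimation [DL01].** If the sets $\{P>P'\}$, for $P,P'$ in a class, have VC dimension $D$, then $O(D/\epsilon^2)$ uncompressed samples learn the class with probability $0.9$.

For rank-$r$ distributions, these sets are determined by the signs of quadratic polynomials in $v=4kr$ variables. By Warren's bound, $t\ge v$ such polynomials have at most $(Ct/v)^v$ sign patterns. Hence $D=O(kr)$.

## B Proof of Theorem 1

### B.1 Proof of Lemma 4

Fix a unit vector $x$. The variables $|\langle v_j,x\rangle|$ for $j\le k/2$ are independent and sub-Gaussian. By Khintchine's inequality their mean lies in $[1/\sqrt2,1]$. Their average therefore lies in $[1/2,2]$, except with probability $2e^{-ck}$.

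For small $c_0$, this holds with probability $1-o(1)$ on a $\frac1{10}$-net of the sphere with at most $21^s$ points. The average is then at most $20/9$ on the whole sphere, and so at least $1/2-2/9>1/4$. This proves part 1.

For a fixed set $S$ of $t$ of the independent vectors, the sub-Gaussian norm bound gives
$$\Pr\Big[\big|\textstyle\sum_{j\in S}v_j\big|^2>Ct(s+y)\Big]\le e^{-y}.$$
Take $y=3t\log(ek/t)$. There are at most $(ek/t)^t$ such sets, so the total failure probability is at most $\sum_{t\ge1}e^{-2t}<0.16$.

Let $h(t)=t\log(ek/t)$, with $h(0)=0$. This function is concave and increasing on $[0,k]$. Treating the negated vectors separately, we obtain
$$\Big|\sum_{j\in S}v_j\Big|^2\le C|S|\big(s+h(|S|)\big)\qquad\text{for all }S\subseteq[k].$$

Let $t_{\Gamma i}$ be the number of points of cell $\Gamma$ in row $i$, and let $w_{\Gamma i}=t_{\Gamma i}/|\Gamma|\le1$. Then
$$\mathcal I(\mathcal C)\le C\sum_{\Gamma,i}w_{\Gamma i}\big(s+h(t_{\Gamma i})\big),\qquad\sum_{\Gamma,i} w_{\Gamma i}\le B,\qquad\sum_{\Gamma,i} w_{\Gamma i}t_{\Gamma i}\le k^2.$$
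Add weight at $t=0$ so that the total weight equals $B$. Jensen's inequality gives
$$\sum_{\Gamma,i} w_{\Gamma i}h(t_{\Gamma i})\le B\,h\big(\min\{k,k^2/B\}\big).$$
The right side equals $Bk$ if $B\le k$, and $k^2\log(eB/k)$ otherwise. In both cases it is at most $3k^2\log(1+B/k)$. ∎

### B.2 The prior

Fix $V$ as in Lemma 4, and set $\delta=C_2\epsilon$ for a large constant $C_2$. Let the rows $u_i$ be independent standard Gaussians conditioned on the convex set
$$\mathcal K=\{u:|\langle u,v_j\rangle|\le\sqrt s/(2\delta)\text{ for all }j\}.$$
Then $P_U$ is a distribution whose entries are all at least $1/(2k^2)$. By Šidák's inequality, the Gaussian measure of $\mathcal K$ is at least $(1-2e^{-1/(8\delta^2)})^k$. The hypothesis on $\epsilon$ makes this at least $2^{-s}$.

For the statement about mixtures, take $\mathcal K=[-1,1]^s$ instead. Its measure is also at least $2^{-s}$. Now $\delta\le1/(2\sqrt s)$, so the entries are again at least $1/(2k^2)$, and
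$$k^2P_U(i,j)=\sum_{l\le s}\sum_{\pm}\Big(\frac1{2s}\pm\frac{\delta u_{il}}{2\sqrt s}\Big)(1\pm v_{jl})$$
is a sum of $2s\le r$ nonnegative products. The rest of the proof applies to either prior.

### B.3 Learning requires much information

Let $Y$ consist of the board and the public randomness. Suppose that $P_U$ and $P_{U'}$ are both within $\epsilon$ of the same estimate. By part 1 of Lemma 4,
$$\sum_i|u_i-u_i'|\le10k\sqrt s/C_2.$$
For large $C_2$, at least half of the rows therefore satisfy $|u_i-u_i'|\le\sqrt s/200$.

A ball of radius $t\sqrt s$ in $\mathbb R^s$ has Gaussian measure at most $(t\sqrt e)^s$, and hence prior measure at most $(4t)^s$. Thus any fixed estimate succeeds with prior probability at most $2^k50^{-ks/2}\le e^{-ks}$. Fano's inequality gives
$$I(U;Y)\ge\tfrac23ks-\log2.\tag{7}$$

### B.4 Each user provides little information

Fix $U$. Let $Z_t$ be the sample of user $t$, and let $S_t=\nabla_U\log P_U(Z_t)$. The $S_t$ are independent and centered, and
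$$\nabla_U\log p(Y\mid U)=\sum_t\mathbb E[S_t\mid Y].$$
The probability of a board given the samples factors over the users, so the samples remain independent given $Y$. Hence, for $t\ne t'$,
$$\mathbb E\big\langle\mathbb E[S_t\mid Y],\mathbb E[S_{t'}\mid Y]\big\rangle=\mathbb E\langle S_t,S_{t'}\rangle=0.$$

Conditioning also on the other users' samples and on all the randomness can only increase $\mathbb E|\mathbb E[S_t\mid Y]|^2$. Under this conditioning, the board is a function of $Z_t$ with at most $B$ values, because the strings that user $t$ can write form a prefix-free set of length at most $b$. Let $\mathcal C_t$ be the resulting partition. Since $P_U(\Gamma)\ge|\Gamma|/(2k^2)$,
$$\mathbb E\big|\mathbb E[S_t\mid Y]\big|^2\le\mathbb E\sum_{\Gamma\in\mathcal C_t}\frac{|\nabla_UP_U(\Gamma)|^2}{P_U(\Gamma)}\le\frac{2\delta^2}{k^2s}\,\mathbb E\,\mathcal I(\mathcal C_t).$$
By (6),
$$I(U;Y)\le\frac{\delta^2}{k^2s}\sum_t\mathbb E\,\mathcal I(\mathcal C_t).\tag{8}$$

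Part 2 of Lemma 4 bounds (8) by $Cn\epsilon^2\mu$. Together with (7), this gives $n\ge ckr/(\mu\epsilon^2)$. The matrix $V$ was fixed before the protocol, and almost surely the row space of $P_U$ is spanned by the all-ones vector and the columns of $V$. The row space may therefore be known.

For a non-interactive protocol, $\mathcal C_t$ depends only on the protocol's randomness. Draw $V$ after the protocol is fixed. Since $\mathbb E_V|\sum_{j\in S}v_j|^2\le s|S|$, we have $\mathbb E_V\mathcal I(\mathcal C_t)\le sB$. By Markov's inequality, some $V$ satisfies both Lemma 4 and $\sum_t\mathbb E\,\mathcal I(\mathcal C_t)\le2nsB$. Now (7) and (8) give $n\ge ck^3r/(B\epsilon^2)$. ∎

## C Analysis of the Paved Sketch

### C.1 Proof of Lemma 3

Within a block, let $\bar\omega^2$ be the average of the $|X_j|^2$. We may assume it is positive. Let $\omega_j=2^{h_j}\bar\omega$, where $h_j\ge0$ is the least integer with $\omega_j\ge|X_j|$. Then $h_j=O(L)$, and
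$$\omega_j^2\le4|X_j|^2+\bar\omega^2=5(Jw)_j,$$
where $J$ is $4/5$ of the identity plus $1/5$ of the averaging matrix.

A user holding $(i,j)$ sends $i$, the group of $j$, the exponent $h_j$, and $\ell$ signs. The signs use the halfspace quantizer of [DJW18]. For fresh public vectors $\gamma_1,\dots,\gamma_\ell\sim\mathcal N(0,I_d)$, the user draws independent signs $\zeta_t$ with means $(|X_j|/\omega_j)\operatorname{sign}\langle\gamma_t,X_j\rangle$. The decoded row
$$\widehat X_j=\sqrt{\pi/2}\,\frac{\omega_j}\ell\sum_t\zeta_t\gamma_t^\top$$
has mean $X_j$ and satisfies
$$\mathbb E|\widehat X_j|^2\le|X_j|^2+\frac{\pi d}{2\ell}\omega_j^2\le\frac{3d}\ell\omega_j^2.$$

The user contributes $e_i\widehat X_j$ to its own block and zero to the others. For each block, a contribution $A$ has mean $P_{\alpha\beta}X$. The matrix $\mathbb EAA^\top$ is diagonal, with entries at most $\frac{3d}\ell\sum_jP_{ij}\omega_j^2$, the sum being over the block. Averaging $n$ independent contributions proves the first claim. Taking traces and using (1) gives (2). ∎

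### C.2 Proof of Lemma 5

For a random vector $x$ and $p\in\{1,2,\dots,\infty\}$, let $\|x\|_{(p)}^2$ be the sum of the $p$ largest eigenvalues of $\mathbb Exx^\top$. Equivalently, it is the maximum of $\mathbb E|\Pi x|^2$ over orthogonal projections of rank at most $p$. Thus $\|\cdot\|_{(p)}$ is a norm, and fixed contractions do not increase it.

The noise in an oracle call satisfies
$$\|z\|_{(p)}\le\eta\|x\|_{(p)}\qquad\text{for every }p.\tag{9}$$
Indeed, a substochastic matrix does not increase the sum of the $p$ largest entries of a nonnegative vector. For the vector $(\mathbb Ex_j^2)_j$, that sum is at most $\|x\|_{(p)}^2$.

Set
$$T=\lceil\log_2k\rceil,\qquad D=\lceil T^2/\xi^2\rceil,\qquad A=I-(I-M^\top M)^D,$$
and let $F$ be the $T$-th power of $A$. Both $A$ and $F$ lie between $0$ and $I$ and have rank at most $\rho$. Moreover,
$$\|M(I-F)\|\le\max_{0\le\sigma\le1}T\sigma(1-\sigma^2)^D\le T/\sqrt D\le\xi.$$

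Put $\nu=\xi/(7T)$ and $\eta=\nu/(4D)$. To evaluate $Ax$, apply the contraction $I-M^\top M$ to $x$ a total of $D$ times using the oracle, and subtract the result from $x$. By (9), the error in each norm $\|\cdot\|_{(p)}$ is at most $\big((1+\eta)^{2D}-1\big)\|x\|_{(p)}\le\nu\|x\|_{(p)}$.

Iterating gives $x_{t+1}=Ax_t+z_t$ with $\|z_t\|_{(p)}\le\nu\|x_t\|_{(p)}$. We output $x=x_T$, after $2DT$ calls. Since $\|x_0\|_{(p)}\le\sqrt p$, for $t\le T$ we have
$$\|x_t\|_{(p)}\le2\sqrt p,\qquad\|x_t-A^tx_0\|_{(p)}\le2T\nu\sqrt p.\tag{10}$$
Taking $p=1$ proves the first bound on $e$.

Because $A$ has rank at most $\rho$, we have $\|Ay\|_{(\infty)}\le\|y\|_{(\rho)}$ for every random vector $y$. Hence
$$\|x_{t+1}\|_{(\infty)}\le2\sqrt\rho+\tfrac12\|x_t\|_{(\infty)}.$$
Starting from $\|x_0\|_{(\infty)}=O(\sqrt k)$, this gives $\|x_{T-1}\|_{(\infty)}\le5\sqrt\rho$. Finally,
$$e=A(x_{T-1}-A^{T-1}x_0)+z_{T-1},$$
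so (10) with $p=\rho$ yields $\|e\|_{(\infty)}\le(2T+5)\nu\sqrt\rho\le\xi\sqrt\rho$. ∎

### C.3 Proof of Lemma 6

Suppose that $\widehat P$ has rank at most $r$ and $\|k(P-\widehat P)\|\le\sigma$. This holds initially with $\widehat P=0$ and $\sigma=1$. We show how to halve $\sigma$.

Apply Lemma 5 to $M=k(P-\widehat P)/\sigma$, with $\rho=2r$ and a small absolute constant $\xi$. One more oracle call gives $y=Mx+z$. By (9),
$$\|x-Fx_0\|_{(1)}\le\xi,\quad\|y-MFx_0\|_{(1)}\le3\xi,\quad\mathbb E|x|^2\le4\rho,\quad\mathbb E|y|^2\le9\rho.$$

Let $\mathcal E$ be the event that $|x|,|y|\le\sqrt\rho/\xi$. It fails with probability at most $13\xi^2$. Put $W=yx^\top\mathbf 1_{\mathcal E}$. For unit vectors $u,v$, Cauchy–Schwarz and the Gaussian fourth moment give
$$u^\top(\mathbb EW)v=\mathbb E\big[\langle u,MFx_0\rangle\langle v,Fx_0\rangle\mathbf 1_{\mathcal E}\big]+O(\xi)=u^\top MF^2v+O(\xi).$$
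As $\|MF^2-M\|\le2\xi$, we obtain $\|\mathbb EW-M\|\le1/8$ for small $\xi$.

The quantities $\|W\|$, $\|\mathbb EWW^\top\|$ and $\|\mathbb EW^\top W\|$ are all $O(r)$. By matrix Bernstein, the average of $O(r\log(k/\tau))$ independent copies of $W$ is within $1/4$ of $M$ with probability at least $1-\tau$. This estimates $kP$ to spectral error $\sigma/4$. Truncating the estimate to rank $r$ leaves error at most $\sigma/2$.

By (3), the step uses $krL^{O(1)}\log(k/\tau)/\sigma^2$ users. Repeat it while $\sigma>\Lambda$, with $\tau=\Lambda/(200\sigma)$. The failure probabilities sum to at most $0.01$, and the numbers of users sum to $krL^{O(1)}/\Lambda^2$. ∎

### C.4 Proof of Lemma 7

Let $\kappa=g^3L^3(\Lambda/\lambda)^4$, which is $L^{O(1)}$. For large $C_0$, condition (4) gives $\kappa L^2\le r\le k/\kappa$.

We first make every row and column of $kP$ and of $R/\Lambda$ have norm at most $\kappa^{-1/2}$. Let $A$ be either matrix, and note that $\|A\|_F^2\le2r$.

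Let $X$ have 100 columns and independent entries $\pm1/10$. By Chebyshev's inequality, $|A_iX|$ is within a factor 2 of $|A_i|$ with probability at least $0.9$. Lemma 3 with $\ell=1$ and $O(k\kappa/\Lambda^2)$ users estimates $A_iX$ to within $\kappa^{-1/2}$ with probability at least $0.9$. Taking medians over $O(L)$ repetitions gives, with high probability, numbers $\hat a_i$ satisfying
$$\tfrac12|A_i|-\kappa^{-1/2}\le\hat a_i\le2|A_i|+\kappa^{-1/2}\qquad\text{for all }i.$$
This takes $O(k\kappa L/\Lambda^2)=O(n_0)$ users.

Split row $i$ into $\lceil2\sqrt\kappa\,\hat a_i\rceil+2\ge\sqrt\kappa\,|A_i|$ copies, using the larger count for the two choices of $A$. Split $\widehat P$ in the same way. By Cauchy–Schwarz, the number of rows is now $O(k+\sqrt{\kappa kr})=O(k)$. Then treat the columns likewise.

Now assign the groups. The entries of $kP$ are at most $\kappa^{-1/2}\le1/(gL^{3/2})$. Chernoff's bound therefore shows that, with high probability, all row and column sums within blocks are at most $2/g$.

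For (5), write
$$gR_{\alpha*}^\top R_{\alpha*}-R^\top R=\sum_i(g\mathbf 1_{i\in\alpha}-1)R_i^\top R_i.$$
Matrix Bernstein applies with $h=g\Lambda^2/\kappa$ and $v=g\Lambda^4/\kappa$. With high probability it bounds the norm, for all $\alpha$, by $C\Lambda^2\sqrt{gL/\kappa}\le\lambda^2/g$. The second inequality is symmetric. ∎

### C.5 Proof of Theorem 8

Condition on the success of the initial splitting and of Steps 1 and 2.

**Cost of shortening.** The second inequality in (5) gives $\|R_{*\beta}\|^2\le2\Lambda^2/g$. Restricting the first to column group $\beta$ gives
$$\|gR_{\alpha\beta}^\top R_{\alpha\beta}-R_{*\beta}^\top R_{*\beta}\|\le\lambda^2/g.\tag{11}$$
Hence $\|R_{\alpha\beta}\|\le\sigma:=2\Lambda/g$.

In each block, apply Lemma 5 to $M=R_{\alpha\beta}/\sigma$ with $\rho=2r$ and $\xi=\lambda/\Lambda=L^{-c_1-1}$. By (3) with $\theta=2/g$, one oracle call in all blocks uses $O(gk/(\Lambda\eta)^2)$ users. For large $C_0$ we have $g^2\le r$, so $C_1r\le m=O(r)$. Step 3 therefore uses
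$$a\,(L/\xi)^{O(1)}\frac{gk}{\Lambda^2}\le\frac{krL^{c_2}}{g\lambda^2}$$
users, where $c_2$ does not depend on $g$. We take $g=\lceil L^{c_2+1}\rceil$. Since $\ell\le L$, the cost is at most $n_0$.

Every step uses $O(kgL2^\ell)$ messages, which is at most $B$ for large $C_0$.

**Shortened probes keep their images.** Let $x=Fx_0+e$ be a probe shortened in block $(\alpha,\beta)$. By (11),
$$\|R_{*\beta}(I-F)\|^2\le g\sigma^2\xi^2+\lambda^2/g=5\lambda^2/g,$$
and this matrix has rank at most $2r$. Also,
$$\mathbb E|R_{*\beta}e|^2\le(2\Lambda^2/g)\,\xi^2\rho=4r\lambda^2/g.$$
Thus $\mathbb E|R_{*\beta}(x-x_0)|^2=O(r\lambda^2/g)$.

Let $G$ hold the original probes, padded with zeros in the same way as $X$. Each column group carries $m/g$ of them. We have
$$\mathbb E\,GG^\top=\frac mgI,\qquad\mathbb E\|X\|_F^2=O(r^2),\qquad\mathbb E\|R(X-G)\|_F^2=O\Big(\frac mg\,r\lambda^2\Big).\tag{12}$$

**The column space.** In Step 4, use Lemma 3 with one row group, $g$ column groups, and $d=m/g$. For large $C_0$ we have $d\ge\ell$. By (2) and (12), the estimate $Y$ satisfies
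$$\mathbb E\|Y-RX\|_F^2\le\frac{15k}{n_0\ell}\cdot\frac mg\cdot O(r^2)=O\Big(\frac mg\,r\lambda^2\Big).$$

Write $R=R'+R''$, where $R'=U_0\Sigma V_0^\top$ retains the singular values that are at least $\lambda$. Then $\|R''\|_F^2\le2r\lambda^2$ and $\mathbb E\|R''G\|_F^2=\frac mg\|R''\|_F^2$. Combining these bounds with (12),
$$\mathbb E\|Y-R'G\|_F^2=O\Big(\frac mg\,r\lambda^2\Big).\tag{13}$$

The columns of $V_0^\top G$ are independent centered Gaussians. By (5), a column from group $\beta$ has covariance
$$\Sigma^{-1}U_0^\top R_{*\beta}R_{*\beta}^\top U_0\Sigma^{-1}\preceq(2/g)I.$$
For a fixed unit vector $u$, Bernstein's inequality shows that $|G^\top V_0u|^2$ is within $m/(4g)$ of its mean $m/g$, except with probability $2e^{-cm}$. Take a union bound over a $\frac14$-net with at most $9^{2r}$ points. For large $C_1$ this gives, with high probability,
$$V_0^\top GG^\top V_0\succeq\frac m{2g}I.$$

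Let $\Pi=HH^\top$, so that $(I-\Pi)Y=0$. On the last event,
$$\frac m{2g}\|(I-\Pi)R'\|_F^2\le\|(I-\Pi)R'G\|_F^2\le\|Y-R'G\|_F^2.$$
By (13) and Markov's inequality, $\|(I-\Pi)R\|_F=O(\sqrt r\lambda)$ with probability at least $0.95$.

**Reconstruction.** Pad $H$ with zero columns so that it has $m$ columns. Applying (2) to $P^\top$ with a single block gives
$$\mathbb E\|Y'-R^\top H\|_F^2\le\frac{15km^2}{n_0\ell}=O(r\lambda^2).$$
Hence $\|HY'^\top-R\|_F=O(\sqrt r\lambda)$, with overall probability at least $0.8$. The matrices have $O(k^2)$ entries, so by Cauchy–Schwarz the output has $L_1$ error
$$\frac1k\|HY'^\top-R\|_1=O(\sqrt r\lambda).$$
This is at most $\epsilon$ when the constant in $\lambda$ is small. ∎

## D Proof of Theorem 2

Suppose first that $r\ge L^{C_0}$ and $B\ge kL^{C_0}$. There are two cases.

If $B/k^2\ge\log(1+B/k)/r$, simulate $O(kr/\epsilon^2)$ full samples and apply the minimum-distance estimator of Appendix A. In expectation this takes $O(k^3r/(B\epsilon^2))=O(kr/(\mu\epsilon^2))$ users. By Markov's inequality, stopping at 100 times this bound loses at most $0.01$ in success probability.

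Otherwise $r<(k^2/B)\log(1+B/k)\le kL^{2-C_0}$, so (4) holds. Theorem 8 applies, and
$$n_0=O\Big(\frac{kr^2}{\epsilon^2\log(B/k)}\Big)=O\Big(\frac{kr}{\mu\epsilon^2}\Big).$$

If $r<L^{C_0}$, use rank $\lceil L^{C_0}\rceil$ instead. This increases $r/\mu$ by a factor $L^{O(1)}$.

Finally, if $B<kL^{C_0}$, let $B'$ be the least power of two that is at least $kL^{C_0}$. The protocol for $B'$ has $O(kr^2/\epsilon^2)$ users. Given the past and the public randomness, each of its messages is a sample from a distribution over $B'$ symbols, which every fresh user can draw from. It can therefore be simulated by $O(B'/B)$ users with $b$ bits each. Stopping as above, the total is $k^2r^2L^{O(1)}/(B\epsilon^2)$. Since $\mu\le2B/(kr)$, this is at most $L^{O(1)}kr/(\mu\epsilon^2)$. ∎
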